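\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnk}{\R^{n\times k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Jac}{Jac}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Smoothing only the right-hand side:\\ sharp tolerances for low-rank semidefinite programs in penalty form}
\author{Claude}
\date{Autonomous unpublished manuscript}

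\begin{document}
\maketitle

\begin{abstract}
Smoothed analyses of the Burer--Monteiro method add a dense random matrix to the cost of a semidefinite program. We ask whether noise in the right-hand side can do the same job. Such noise preserves sparsity, and in estimation problems it is already present. For the quadratic penalty formulation with $m$ constraints, we show that it works at the same rank as a dense perturbation, but not at the same precision. Take any polynomially bounded cost and constraint matrices, and a factor with $2\sqrt m\le k\le m/8$ columns. With high probability, all bounded second-order stationary points computed to $O((m/k)\log m)$ bits are approximately optimal. A matching construction shows that this number of bits cannot be improved by more than a constant factor. The upper bound rests on a volume estimate for approximate kernels of symmetric matrix pencils. We specialize it to Max-Cut and to matrix completion from noisy entries.
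\end{abstract}

\section{Introduction}

Large semidefinite programs (SDPs) are often solved through a low-rank factor of their matrix variable. Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and $b\in\R^m$, write $\cA(X)_i=\ip{A_i}{X}$. The SDP asks to minimize $\ip CX$ subject to $\cA(X)=b$ and $X\succeq0$. Its quadratic penalty form, with parameter $\mu>0$, is
\begin{equation}\label{eq:F}
 \underset{X\succeq0}{\text{minimize}}\quad F_b(X)=\ip CX+\mu\|\cA(X)-b\|^2 .
\end{equation}
The factorization of Burer and Monteiro \cite{BM03,BM05} turns this into the unconstrained, non-convex problem
\begin{equation}\label{eq:L}
 \underset{U\in\Rnk}{\text{minimize}}\quad L_b(U)=F_b(UU^T).
\end{equation}

Bhojanapalli, Boumal, Jain and Netrapalli \cite{BBJN} showed that \eqref{eq:L} can have a suboptimal second-order stationary point (SOSP) even for $k=m-2$. They also gave a remedy. If a small Gaussian matrix is added to $C$ and $k=\tilde\Omega(\sqrt m)$, then with high probability all SOSPs computed to an inverse polynomial tolerance are approximately optimal, provided their residues are bounded.

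This remedy is awkward in both applications of \cite{BBJN}. In Max-Cut, it turns a sparse graph into a complete one. In matrix completion, the cost is the identity, and the perturbation adds a random term that practitioners do not use. Meanwhile the observed entries, which make up $b$, are usually noisy already.

The penalty form suggests using that noise. Replacing $b$ by $b+g$ has the same effect on \eqref{eq:L}, up to an additive constant, as replacing $C$ by $C-2\mu\cA^*(g)$. So noise in $b$ does perturb the cost, although only within the span of the constraint matrices. This leads to our question:
\begin{quote}
\emph{If only $b$ is perturbed, are approximate SOSPs approximately optimal, and at what tolerance?}
\end{quote}

The argument of \cite{BBJN} does not apply. It shows that approximate first-order points are nearly rank deficient, and here this is false. For $C=0$ and the single constraint $\Tr X=b>0$, every $U$ with $\|U\|_F^2=b$ is stationary, whatever the value of $b$. We work with the Hessian instead.

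\subsection{Main results}

Let $R$ bound the dimensions, the norms of the data, and the inverse of the noise level.
\begin{itemize}
\item For \emph{every} $C$ and $\cA$, and every $k$ with $\frac{k(k+1)}2>m$, we bound the volume of the right-hand sides for which \eqref{eq:L} has a bad approximate SOSP (Theorem~\ref{thm:volume}). For $k\ge2\sqrt m$, it follows that with high probability over Gaussian noise in $b$, the tolerance $\eta^8R^{-O(1+m/k)}$ guarantees an optimality gap of at most $\eta$ (Theorem~\ref{thm:main}).
\item We construct a compact SDP of polynomial size with the following property. For \emph{every} $b$ in a cube of constant side, \eqref{eq:L} has a point that is far from optimal and is an SOSP up to tolerance $4m^{3-m/k}$ (Theorem~\ref{thm:lower}).
\item The number of bits of precision required in the worst case is therefore $\Theta((m/k)\log m)$ (Corollary~\ref{cor:sharp}). At rank of order $\sqrt m$, the tolerance is $\exp(-\Theta(\sqrt m\log m))$. An inverse polynomial tolerance suffices exactly when $k=\Omega(m)$.
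\end{itemize}

\subsection{Prior work}

\noindent\textbf{Perturbing the cost.}
The scale $\sqrt{2m}$ comes from the rank bound of Barvinok and Pataki \cite{Bar,Pat}. Boumal, Voroninski and Bandeira \cite{BVB} showed that above it, exact SOSPs of smooth SDPs are optimal for almost every cost, and Waldspurger and Waters \cite{WW} showed that this rank is essentially necessary. The smoothed analysis of \cite{BBJN} was carried over to constrained formulations by Pumir, Jelassi and Boumal \cite{PJB}. Cifuentes and Moitra \cite{CM} obtained polynomial tolerances at any fixed multiple larger than one of $\sqrt{2m}$. These positive results let $C$ vary over all symmetric matrices. Cifuentes \cite{Cif} also treats exact SOSPs for generic constraint matrices.

\medskip\noindent\textbf{Leaving the cost fixed.}
Without perturbation, the factorized Max-Cut SDP can have spurious local minima at rank $n/2$ \cite{OSV}, although its SOSPs have relative error $O(1/k)$ \cite{MMMO}. In low-rank recovery, optimality is usually derived from incoherence or restricted isometry \cite{GLM,MZ}. McRae and Zhang \cite[Section~2.2]{MZ} review the guarantees based on the number of measurements alone. They point out that the linear perturbation these require is artificial, and that it cannot simply be dropped. We know of no published tolerance bound, upper or lower, in the setting of arbitrary $C$ and $\cA$ and random $b$.

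\medskip\noindent\textbf{Ideas we use.}
Moving along matrices $UWU^T$ in the kernel of $\cA$ is the classical rank-reduction step \cite{Bar,Pat}, and it enters the study of stationary points in \cite{BM05,BVB}. Graphs of semialgebraic subdifferentials have half the dimension of the ambient space \cite{DL}, which leads to genericity results for perturbed optimization problems \cite{DIL}. Lemma~\ref{lem:pencil} is a quantitative relative of this fact. Its proof combines the area formula with B\'ezout's theorem, in the tradition of Yomdin's quantitative Sard theorem \cite{Yom}. For our purposes its loss must be exponential in $m$ only, and not in the number $nk$ of variables. We achieve this through the resolvent.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or linear map. Spaces of matrices carry the Frobenius inner product and norm $\|\cdot\|_F$. An $n\times n$ matrix acts on $\Rnk$ by left multiplication. All implied constants are absolute, and $a\lesssim a'$ means $a\le R^{O(1)}a'$. At a point $U$, set
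\[
 y=2\mu(\cA(UU^T)-b),\qquad S=S(y)=C+\cA^*(y),\qquad (JV)_i=\ip{A_iU}{V}.
\]
Then $J^*v=\cA^*(v)U$, and
\begin{equation}\label{eq:derivs}
 \nabla L_b(U)=2SU,\qquad \nabla^2L_b(U)=2S+8\mu J^*J .
\end{equation}

\section{Precise second-order points are optimal for most right-hand sides}\label{sec:upper}

Throughout this section $\frac{k(k+1)}2>m\ge1$, and
\begin{equation}\label{eq:d}
 d=\left\lceil \frac{k+1}2-\frac mk\right\rceil .
\end{equation}
Thus $1\le d\le k$, and $d\ge k/4$ when $k\ge2\sqrt m$. The proofs are in Appendices~\ref{app:pencil} and~\ref{app:upper}.

\begin{definition}[$\eps$-SOSP]
A point $U$ is an $\eps$-SOSP of $L_b$ if $\|\nabla L_b(U)\|_F\le\eps$ and $\nabla^2L_b(U)\succeq-\eps I$.
\end{definition}

An $(\eps,\gamma)$-SOSP in the sense of \cite{BBJN} is a $\max\{\eps,\gamma\sqrt\eps\}$-SOSP. By convexity of $F_b$, such a point is nearly optimal if $S$ is nearly positive semidefinite. We therefore study the right-hand sides for which this certificate can fail. Let $R\ge2$ be an upper bound on $n,m,k,\mu,1/\mu,\|C\|$ and $\|\cA\|$, and define the compact set
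\[
 \cB(\eps,\theta)=\{b:\ \|b\|\le R,\ L_b\text{ has an $\eps$-SOSP $U$ with }\|U\|_F\le R\text{ and }\lambda_{\min}(S)\le-\theta\}.
\]

\begin{theorem}\label{thm:volume}
For every $C$ and $\cA$, and all $0<\eps\le1$ and $0<\theta\le\frac12$,
\[
 \vol\cB(\eps,\theta)\le R^{O(m)}\left(\frac{\eps}{\theta^8}\right)^{d/4}.
\]
\end{theorem}

The proof compares two estimates of the same volume. The upper estimate concerns an arbitrary symmetric pencil with $s$ parameters. Pair each parameter value with the measurements of matrices that nearly lie in the kernel. The resulting subset of $\R^{2s}$ is no larger than a thin neighborhood of an $s$-dimensional variety.

\begin{lemma}\label{lem:pencil}
Let $\bS(t)=\bS_0+\sum_{i=1}^st_i\bS_i$, where the $\bS_i$ are real symmetric $N\times N$ matrices. Let $K\ge\max\{2,N,s\}$, $0<\delta\le1$ and $\alpha_1,\dots,\alpha_s\in[\delta,1]$. Let $\Omega$ be the set of $(t',p)\in\R^s\times\R^s$ for which there exist $t\in[-K,K]^s$ and $\bU,\bV\in\R^{N\times k}$ such that
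\begin{gather*}
 \|\bU\|_F,\ \|\bV\|_F\le K,\qquad \|\bS(t)\bU\|_F,\ \|\bS(t)\bV\|_F\le K\delta,\\
 |p_i|\le K\alpha_i,\qquad |t'_i-t_i|\le K\delta/\alpha_i,\qquad |p_i-\ip{\bU}{\bS_i\bV}|\le K\delta\qquad(1\le i\le s).
\end{gather*}
Then $\vol\Omega\le K^{O(s)}\delta^s$.
\end{lemma}

The bound does not depend on the norms of the $\bS_i$. We apply it with $\delta=\sqrt\eps$ to a pencil that encodes the equation $SU=0$ together with its linearization $SV+J^*v=0$.

For the lower estimate, we show that each bad $b$ takes up unusually much of $\Omega$. Multiplying $\cA$ and $b$ by $\sqrt{8\mu}$, we may take $\mu=1/8$ without changing $L_b$ or $S$. Fix $b\in\cB(\eps,\theta)$ with $\eps\le\theta/2$, and a point $U$ that witnesses this. By \eqref{eq:derivs},
\begin{equation}\label{eq:H}
 T:=S+\eps I,\qquad H:=T+J^*J\succeq\tfrac12(\delta^2I+J^*J).
\end{equation}
The matrix $T$ has a unit eigenvector $x$ with eigenvalue $-\lambda\le-\theta/2$. Let $\Pi$ be the projector onto the span of the eigenvectors of $T$ with negative eigenvalues, and let $\cN=\{B\in\Rnk:\Pi B=B\}$. For $B\in\cN$ define
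\[
 V_B=H^{-1}J^*JB,\qquad MB=\Pi V_B .
\]

\begin{lemma}\label{lem:hessian}
The map $M:\cN\to\cN$ satisfies $\det M\ge1$, and $k\le\dim\cN\le m$. For $z\in\R^k$, let $V(z)=V_B$ with $B=M^{-1}(xz^T)$. If $\|z\|=1$, there is $h\in\R^m$ with
\begin{equation}\label{eq:clean}
 TV(z)+J^*h=0,\qquad \|h\|\lesssim1,\qquad \|V(z)\|_F\lesssim1/\delta,\qquad \big\||T|^{1/2}V(z)\big\|_F\lesssim1 .
\end{equation}
Moreover, for every symmetric $k\times k$ matrix $W$,
\begin{equation}\label{eq:inject}
 \max_{\|z\|=1}\big|\ip{V(z)}{TV(z)W}\big|\ge\frac{\lambda^2}{\|J\|^2}\,\|W\| .
\end{equation}
\end{lemma}

The rank enters through the space
\[
 \cW=\{W=W^T\in\R^{k\times k}:\cA(UWU^T)=0\},\qquad \dim\cW\ge\tfrac{k(k+1)}2-m>k(d-1).
\]
For small $W\in\cW$, moving from $UU^T$ to $U(I+W)U^T$ preserves the residue and approximate stationarity. Inequality \eqref{eq:inject} says that this move nevertheless changes the solutions of the linearized equation. The next lemma turns the change into a gain of volume in $d$ directions. Call $(v,V)\in\R^m\times\Rnk$ a \emph{variation} if
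\[
 \|v\|\lesssim1,\qquad \|V\|_F\lesssim1/\delta,\qquad \|SV+J^*v\|_F\lesssim\delta .
\]

\begin{lemma}\label{lem:fiber}
There are a variation $(h,Z)$ and an ellipsoid $\cE\subset\R^m$ with
\[
 \vol\cE\ge R^{-O(m)}\,\delta^m\big(\theta^2/\sqrt\delta\big)^d
\]
such that the following holds. If $\|g\|\le1$ and $w\in JH^{-1}J^*g+\cE$, then $\|w\|\lesssim1$, and there are a variation $(v,V)$ and a matrix $W\in\cW$ with
\[
 \|W\|_F\le1,\qquad \|v-(w-g)\|\le\delta,\qquad \|J(V+ZW)-w\|\le\delta .
\]
\end{lemma}

Theorem~\ref{thm:volume} follows from Lemmas~\ref{lem:pencil} and~\ref{lem:fiber} by Fubini's theorem. No lower bound on the singular values of $U$ or $J$ is needed, nor any gap in the spectrum of $S$.

\subsection{SDPs with a strictly feasible dual}

To pass to optimality gaps, we need approximate stationary points to be bounded.

\begin{assumption}\label{ass:dual}
There is $\bar y\in\R^m$ with $\|\bar y\|\le R$ and $C+\cA^*(\bar y)\succeq I/R$.
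\end{assumption}

For suitable $R$, this holds if $C\succ0$. It also holds if some combination of the $A_i$ is positive definite, as is the case when the feasible set is non-empty and compact. These are the two classes considered in \cite{BBJN}.

\begin{theorem}[Global optimality]\label{thm:main}
There is an absolute constant $c$ with the following property. Suppose Assumption~\ref{ass:dual} holds, and let $b$ be Gaussian with mean $\bar b$ and covariance $\sigma^2I_m$, where $\|\bar b\|,\sigma,1/\sigma\le R$. Let $0<\eta\le1$ and
\[
 \eps\le\eta^8R^{-c(1+m/d)} .
\]
Then, with probability at least $1-e^{-m}$, every $\eps$-SOSP $U$ of $L_b$ satisfies
\[
 L_b(U)-\min_{X\succeq0}F_b(X)\le\eta .
\]
\end{theorem}

The dependence on the target accuracy $\eta$ is polynomial at every admissible rank. For $k\ge2\sqrt m$, the remaining factor is $R^{-O(1+m/k)}$. We show next that it is not an artifact of the proof.

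\section{Imprecise second-order points can be suboptimal for all nearby right-hand sides}\label{sec:lower}

In the bad example of \cite[Section~3]{BBJN}, a row of $U$ is held at zero by $k$ constraints on its inner products with $k$ other rows. The example uses the fact that these constraints have right-hand side zero. We attach to each of them a few variables that act as digits and cancel the noise.

Let $k\ge1$, $m\ge2k+1$ and $D=\lfloor(m-1)/k\rfloor-1$. Index the rows of $X$ by $0,1,\dots,k$ and by the integer triples $(j,l,a)$ with $1\le j\le k$, $0\le l<D$ and $|a|\le m$. Write $t_{jla}$ for the diagonal entry of $X$ at $(j,l,a)$. The cost is $\ip CX=-X_{00}$, and the constraints are
\begin{align}
 X_{00}+X_{11}+\dots+X_{kk}&=b_0,&\bar b_0&=4k,\label{eq:c1}\\
 \sum_at_{jla}&=b_{jl}\quad\text{for all }j,l,&\bar b_{jl}&=\tfrac34,\label{eq:c2}\\
 X_{0j}+\sum_{l,a}\frac a{m^{l+1}}\,t_{jla}&=b_j\quad\text{for }1\le j\le k,&\bar b_j&=0.\label{eq:c3}
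\end{align}
These are $1+k(D+1)\le m$ constraints. To reach exactly $m$, add further rows, each with a single constraint that prescribes its diagonal entry, with nominal value $\frac34$. The resulting size is $n\le3m^2$.

\begin{theorem}\label{thm:lower}
Let $\mu\ge1$ and $\|b-\bar b\|_\infty\le\frac14$. The SDP above has a non-empty compact feasible set, and $L_b$ has an $\eps$-SOSP $U\in\Rnk$ with
\[
 \eps=4\mu\,m^{3-m/k}\qquad\text{and}\qquad L_b(U)-\min L_b\ge3k .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, Theorems~\ref{thm:main} and~\ref{thm:lower} answer our question.

\begin{corollary}\label{cor:sharp}
For every sufficiently large constant $c_1$ there is a constant $c_2$ such that the following holds. Let $2\sqrt m\le k\le m/8$, and consider the random problems of Theorem~\ref{thm:main} with $R=m^{c_1}$.
\begin{enumerate}
\item For each such problem, with probability at least $1-e^{-m}$, all $m^{-c_2m/k}$-SOSPs have optimality gap at most $1/m$.
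\item For some such problem, with probability at least $1-e^{-m}$, there is an $m^{-m/(2k)}$-SOSP with optimality gap at least $3k$.
\end{enumerate}
\end{corollary}

\section{Applications}

\subsection{Max-Cut}

Let $C$ be the adjacency matrix of a graph with $n\ge2$ vertices and edge set $E$, and let $u_1,\dots,u_n$ be the rows of $U$. Draw $b_1,\dots,b_n$ independently from $N(1,\sigma^2)$ with $0<\sigma\le1$. For $\mu\ge1$, consider
\[
 L_b(U)=\ip C{UU^T}+\mu\sum_{i=1}^n(\|u_i\|^2-b_i)^2 .
\]
Assumption~\ref{ass:dual} holds with $\bar y=(n,\dots,n)$, so Theorem~\ref{thm:main} gives the following.

\begin{corollary}
There is an absolute constant $c_3$ such that, for every graph, $2\sqrt n\le k\le n$ and $0<\eta\le1$, with probability at least $1-e^{-n}$, all $\eps$-SOSPs of $L_b$ with $\eps\le\eta^8(\sigma/\mu n)^{c_3n/k}$ have optimality gap at most $\eta$.
\end{corollary}

The perturbation uses $n$ random numbers and creates no edge. A gradient costs $O((|E|+n)k)$ operations, whereas the usual product with a dense perturbation costs order $n^2k$.

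\subsection{Matrix completion}

Let $\mathcal S$ be any set of $m$ entries of a matrix $M^\star\in\R^{n_1\times n_2}$. We observe $b_{ij}=M^\star_{ij}+\sigma g_{ij}$ for $(i,j)\in\mathcal S$, where the $g_{ij}$ are independent standard Gaussians. Consider least squares with weight decay $\kappa>0$:
\begin{equation}\label{eq:mc}
 \underset{P\in\R^{n_1\times k},\,Q\in\R^{n_2\times k}}{\text{minimize}}\quad
 \sum_{(i,j)\in\mathcal S}\big((PQ^T)_{ij}-b_{ij}\big)^2+\kappa\big(\|P\|_F^2+\|Q\|_F^2\big).
\end{equation}
Stacking $P$ and $Q$ gives \eqref{eq:L} with $C=\kappa I$ and $\mu=1$. The optimal value of \eqref{eq:F} is then that of least squares regularized by $2\kappa$ times the nuclear norm. Theorem~\ref{thm:main} applies with $\bar y=0$.

\begin{corollary}
There is an absolute constant $c_4$ such that the following holds. Let $k\ge2\sqrt m$ and $0<\eta\le1$, and let $R$ bound $n_1+n_2$, $m$, $k$, $\|M^\star\|_F$, $\kappa^{\pm1}$ and $\sigma^{\pm1}$. With probability at least $1-e^{-m}$, the value of every $\eps$-SOSP of \eqref{eq:mc} with $\eps\le\eta^8R^{-c_4(1+m/k)}$ is within $\eta$ of the convex optimum.
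\end{corollary}

The objective \eqref{eq:mc} is not modified, and neither incoherence nor random sampling is assumed. The only randomness is the measurement noise.

\section{Conclusions and perspectives}

Noise in the right-hand side removes bad second-order points of the penalty formulation at rank of order $\sqrt m$, but in the worst case only at a precision of $\Theta((m/k)\log m)$ bits. The volume bound explains the exponent. Once $k\ge2\sqrt m$, a bad point requires a coincidence in order $k$ directions of $b$, and there are $R^{O(m)}$ opportunities for one. With a dense perturbation, the coincidence involves order $k^2$ directions. This is why the tolerance in \cite{BBJN} is polynomial at rank $\tilde O(\sqrt m)$, and Theorem~\ref{thm:lower} shows that small perturbations within the span of the constraints cannot achieve this.

Three questions remain. First, Theorem~\ref{thm:lower} concerns the stopping criterion. It does not show that a randomly initialized method finds the bad points, so a particular algorithm might still run in smoothed polynomial time. Second, our example is neither a Max-Cut nor a matrix completion problem, and polynomial tolerances might suffice for these. Third, when $\frac{k(k+1)}2$ barely exceeds $m$, we have $d=1$, and our upper and lower bounds on the number of bits differ by a factor of order $k$.

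\appendix

\section{Proof of Lemma~\ref{lem:pencil}: volume of approximate kernels}\label{app:pencil}

We use two classical facts. By the area formula \cite{EG}, for a smooth map $f:\R^q\to\R^q$ and a measurable set $\cD$, the integral $\int_\cD|\det Df|$ equals the integral over $\R^q$ of the number of preimages in $\cD$. By B\'ezout's inequality \cite{BCR}, a system of $q$ real polynomial equations of degree at most $\Delta$ in $q$ unknowns has at most $\Delta^q$ solutions with invertible Jacobian. Suppose the components of $f$ are quotients of polynomials of degree at most $\Delta$ whose denominators have no real zeros. Clearing denominators, we obtain
\begin{equation}\label{eq:area}
 \vol f(\cD)\le\int_\cD|\det Df|\le\Delta^q\vol f(\cD).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
In this proof, $\lesssim$ hides a factor $K^{O(1)}$.

\emph{Step 1: eliminating $\bU$ and $\bV$.}
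Let $G(t)=\delta^2(\bS(t)+\mathrm i\delta I)^{-1}$, a complex symmetric matrix of norm at most $\delta$. Let $\rho(t)\in\R^{2N^2+s}$ list the real and imaginary parts of the entries of $G(t)$, followed by $\delta t_1,\dots,\delta t_s$.

Take $(t',p)\in\Omega$, with witnesses $t,\bU,\bV$. The matrices $\hat\bU=(\bS(t)+\mathrm i\delta I)\bU/\delta$ and $\hat\bV=(\bS(t)+\mathrm i\delta I)\bV/\delta$ have Frobenius norm at most $2K$. Differentiating the inverse gives
\[
 \ip{\bU}{\bS_j\bV}=-\Tr\big(\hat\bU^T\,\partial_jG(t)\,\hat\bV\big)\qquad(1\le j\le s),
\]
where the transpose is taken without conjugation. Take real parts, and use the last $s$ coordinates of $\rho$ to absorb the errors $p_j-\ip{\bU}{\bS_j\bV}$. This shows that $p=D\rho(t)^Tu$ for some real vector $u$ with $\|u\|\lesssim1$.

Since $D\rho^TD\rho\succeq\delta^2I$, the equation $p=D\rho(t)^Tu$ has a least-norm solution for every $(t,p)\in\R^{2s}$, namely
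\[
 u(t,p)=D\rho(t)\big(D\rho(t)^TD\rho(t)\big)^{-1}p .
\]
At the witness $t$, we therefore have $\|u(t,p)\|\lesssim1$.

\emph{Step 2: covering $\Omega$ by the image of a rational map.}
For $(t',p)\in\Omega$, consider the function
\[
 t\mapsto\|u(t,p)\|^2+\sum_j(\alpha_j/\delta)^2(t_j-t_j')^2
\]
on $\R^s$. It is smooth and coercive, and its minimum is $\lesssim1$ by Step~1. At a minimizer $t$,
\[
 t'=t+a(t,p),\qquad\text{where}\quad a_j(t,p):=\frac{\delta^2}{2\alpha_j^2}\,\frac{\partial}{\partial t_j}\|u(t,p)\|^2 .
\]
Let $f(t,p)=(t+a(t,p),p)$. We have shown that $\Omega\subset f(\cD)$, where $\cD$ is a compact set defined by bounds of the form
\[
 |p_j|\lesssim\alpha_j,\qquad |a_j(t,p)|\lesssim\delta/\alpha_j,\qquad \|u(t,p)\|\lesssim1,\qquad |t_j|\lesssim1 .
\]
The last bound uses $|t_j'|\le2K$ and $\delta\le\alpha_j$. On $\cD$, every coordinate of $\rho$ satisfies $|\rho_l|\lesssim\delta$.

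\emph{Step 3: expanding the Jacobian.}
The identity $p=D\rho^Tu$ says that $\sum_jp_j\,dt_j=\sum_lu_l\,d\rho_l$ as one-forms on $\R^{2s}$. Taking exterior derivatives, we get
\begin{equation}\label{eq:twoform}
 \sum_jdp_j\wedge d(t_j+a_j)=\sum_ldu_l\wedge d\rho_l+\sum_jdp_j\wedge da_j .
\end{equation}
The right side is a sum of $2N^2+2s$ terms $d\varphi_l\wedge d\psi_l$, each with $\sup_\cD|\varphi_l|\cdot\sup_\cD|\psi_l|\lesssim\delta$. Raise \eqref{eq:twoform} to the $s$th exterior power and divide by $s!$. This yields
\[
 |\det Df|\le\sum_{|I|=s}|\det Df_I|,\qquad f_I=(\varphi_l,\psi_l)_{l\in I}:\R^{2s}\to\R^{2s}.
\]
There are $K^{O(s)}$ sets $I$, and each $f_I(\cD)$ lies in a box of volume $K^{O(s)}\delta^s$.

By Cramer's rule, the coordinates of $\rho$ are polynomials of degree $O(N)$ divided by the common positive denominator $\det(\bS(t)^2+\delta^2I)$. By Cramer's rule again, the coordinates of $u$ and $a$ are quotients of polynomials of degree $O(Ns)$ whose denominators have no real zeros. Hence \eqref{eq:area} gives
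\[
 \vol\Omega\le\int_\cD|\det Df|\le\sum_{|I|=s}\big(O(Ns)\big)^{2s}\vol f_I(\cD)\le K^{O(s)}\delta^s .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

In the first three proofs we take $\mu=1/8$. This rescaling replaces $R$ by $R^{O(1)}$ and multiplies volumes by $(8\mu)^{m/2}$, so it does not affect Theorem~\ref{thm:volume}. The quantities $\|y\|,\|J\|,\|T\|,\|H\|$ and $\lambda$ are all $\lesssim1$.

Write $T=T_+-T_-$ for the decomposition into positive and negative parts, so that $|T|=T_++T_-$. Put $\|Y\|_H^2=\ip Y{HY}$. By \eqref{eq:H},
\begin{equation}\label{eq:Hnorm}
 \delta\|Y\|_F\le\sqrt2\,\|Y\|_H,\qquad \|JY\|\le\sqrt2\,\|Y\|_H\qquad(Y\in\Rnk).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
For $B\in\cN$ we have $J^*JB=HB+T_-B$. Hence
\[
 V_B=B+Y,\qquad\text{where}\quad Y=H^{-1}T_-B .
\]
On $\cN$, the operator $T_-$ is positive definite, and $M=I+\Pi H^{-1}T_-$ is similar to $I+T_-^{1/2}H^{-1}T_-^{1/2}$. So $\det M\ge1$. If $JB=0$, then $MB=0$ and thus $B=0$, which proves $\dim\cN\le m$. Since $\cN$ contains every $xz^T$, also $\dim\cN\ge k$.

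Put $h=JY$. Then $TV_B=J^*JB-J^*JV_B=-J^*h$, and therefore
\[
 \ip{V_B}{TV_B}=-\ip{J^*JB}{Y}-\|h\|^2=-\ip B{T_-B}-\|Y\|_H^2-\|h\|^2 .
\]
Now suppose that $MB=xz^T$ with $\|z\|=1$. Then $V(z)=xz^T+(I-\Pi)Y$, and the left side equals $\|T_+^{1/2}V(z)\|_F^2-\lambda$. Hence
\begin{equation}\label{eq:energy}
 \|T_+^{1/2}V(z)\|_F^2+\|Y\|_H^2+\|h\|^2\le\lambda .
\end{equation}
Together with \eqref{eq:Hnorm}, this proves \eqref{eq:clean}.

Next, $\lambda=\|\Pi TV(z)\|_F\le\|J\|\,\|h\|$. So \eqref{eq:energy} gives $\|T_+^{1/2}V(z)\|_F^2\le\lambda-\lambda^2/\|J\|^2$. For symmetric $W$,
\[
 \ip{V(z)}{TV(z)W}=-\lambda\,z^TWz+\ip{T_+^{1/2}V(z)}{T_+^{1/2}V(z)W}.
\]
The last term is at most $(\lambda-\lambda^2/\|J\|^2)\|W\|$ in absolute value. Choosing a unit vector $z$ with $|z^TWz|=\|W\|$ proves \eqref{eq:inject}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fiber}]
\emph{Step 1: choosing $(h,Z)$.}
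Define the $k\times k$ matrix $\Phi(W)$, which is linear in $W$, by
\[
 z'^T\Phi(W)z=\ip{V(z')}{TV(z)W}.
\]
Put $\gamma=\lambda^2/(k\|J\|^2)$, so that $\theta^2\lesssim\gamma$. By \eqref{eq:inject}, $\|\Phi(W)\|_F\ge\sqrt k\,\gamma\|W\|_F$.

We claim that for some standard basis vector $e_i$, the map $W\mapsto\Phi(W)e_i$ on $\cW$ has $d$ singular values that are at least $\gamma$. Otherwise, for each $i$, we have $\|\Phi(W)e_i\|<\gamma\|W\|_F$ for all nonzero $W$ in a subspace of $\cW$ of codimension at most $d-1$. Since $\dim\cW>k(d-1)$, these $k$ subspaces share a nonzero $W$. It satisfies $\|\Phi(W)\|_F<\sqrt k\,\gamma\|W\|_F$, a contradiction.

Fix such an $i$, let $Z=V(e_i)$, and take $h$ from \eqref{eq:clean}. Then $SZ+J^*h=-\delta^2Z$, so $(h,Z)$ is a variation. Define $\Lambda:\Rnk\to\cW$ by $\ip{\Lambda Y}W=\ip Y{TZW}$ for $W\in\cW$. The adjoint of $W\mapsto\Phi(W)e_i$ is $z\mapsto\Lambda V(z)$. Hence
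\begin{equation}\label{eq:sv}
 z\mapsto\Lambda V(z)\quad\text{has $d$ singular values that are at least }\gamma .
\end{equation}

\emph{Step 2: the ellipsoid and its variations.}
Define $\Theta:\R^m\times\Rnk\times\cW\to\R^m$ by
\[
 \Theta(e,E,W_0)=e+JH^{-1}\big(E+\delta^{-1/2}TZW_0\big),
\]
and let $\cE$ be the image of the unit ball under $\delta\Theta$. Let $\|g\|\le1$ and $w\in JH^{-1}J^*g+\cE$. Then $w=JY+\delta e$, where
\begin{equation}\label{eq:Y}
 HY=J^*g+\delta E+TZW,\qquad W=\sqrt\delta\,W_0,
\end{equation}
and $\|e\|,\|E\|_F,\|W_0\|_F\le1$.

We show that $\|Y\|_H\lesssim1$. By \eqref{eq:Hnorm},
\[
 \|TY\|_F\le\|HY\|_F+\|J\|\,\|JY\|\lesssim\|Y\|_H ,
\]
and so
\[
 \big\||T|^{1/2}Y\big\|_F^2\le\|Y\|_F\|TY\|_F\lesssim\delta^{-1}\|Y\|_H^2 .
\]
With \eqref{eq:clean} and $\|W\|\le\sqrt\delta$, this gives
\[
 |\ip Y{TZW}|\le\big\||T|^{1/2}Y\big\|_F\,\big\||T|^{1/2}Z\big\|_F\,\|W\|\lesssim\|Y\|_H .
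\]
Also $|\ip Y{J^*g+\delta E}|\le2\sqrt2\,\|Y\|_H$. Pairing \eqref{eq:Y} with $Y$ now yields $\|Y\|_H\lesssim1$. In particular, $\|w\|\lesssim1$ and $\|Y\|_F\lesssim1/\delta$.

Set $v=JY-g$ and $V=Y-ZW$. Then $\|v\|\lesssim1$ and $\|V\|_F\lesssim1/\delta$. Equation \eqref{eq:Y} reads $TV+J^*v=\delta E$, so $SV+J^*v=\delta E-\delta^2V$. Thus $(v,V)$ is a variation. Both $v-(w-g)$ and $J(V+ZW)-w$ equal $-\delta e$, as required.

\emph{Step 3: the volume.}
For a linear map $P$ between Euclidean spaces, write $\Jac P=\det(P^*P)^{1/2}$. The unit ball of $\R^m$ has volume at least $m^{-m/2}$, so $\vol\cE\ge m^{-m/2}\delta^m\Jac\Theta^*$. Now
\[
 \Theta^*g=\big(g,\ H^{-1}J^*g,\ \delta^{-1/2}\Lambda H^{-1}J^*g\big).
\]
All singular values of $\Theta^*$ are at least one, and $\dim\cN\le m$. Hence
\[
 \Jac(\Theta^*J|_\cN)\le\|J\|^{\dim\cN}\Jac\Theta^*\le R^{O(m)}\Jac\Theta^* .
\]
On the other hand, $\Theta^*JB=(JB,V_B,\delta^{-1/2}\Lambda V_B)$ for $B\in\cN$. Dropping the first component and applying $\Pi$ to the second cannot increase $\Jac$. What remains is the map
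\[
 B\mapsto\big(MB,\ \delta^{-1/2}\Gamma MB\big),\qquad\text{where}\quad \Gamma B':=\Lambda V_{M^{-1}B'} .
\]
The map $z\mapsto xz^T$ is an isometry into $\cN$, and $\Gamma(xz^T)=\Lambda V(z)$. By \eqref{eq:sv}, $\Gamma$ therefore has $d$ singular values that are at least $\gamma$. Consequently,
\[
 \Jac(\Theta^*J|_\cN)\ge\det M\cdot\det(I+\delta^{-1}\Gamma^*\Gamma)^{1/2}\ge\big(\gamma/\sqrt\delta\big)^d .
\]
The bound on $\vol\cE$ follows, because $\theta^2\lesssim\gamma$ and $d\le k\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
If $\eps\ge\theta^8$, it is enough to note that $\cB(\eps,\theta)$ lies in a ball of radius $R$. So assume $\eps<\theta^8\le\theta/2$, and let $\delta=\sqrt\eps$. For $t=(y,v,h)\in\R^{3m}$, define
\[
 \Sigma(y,v)=\begin{bmatrix}\cA^*(v)&S(y)/\delta\\ S(y)/\delta&0\end{bmatrix},\qquad
 \bS(t)=\begin{bmatrix}\Sigma(y,v)&0\\0&\Sigma(y,h)\end{bmatrix}.
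\]
This pencil depends only on $C$, $\cA$ and $\delta$. Apply Lemma~\ref{lem:pencil} to it, with $\alpha_i=1$ for the coordinates of $y$ and $v$, with $\alpha_i=\delta$ for those of $h$, and with $K$ a sufficiently large absolute power of $R$. We obtain a compact set $\Omega\subset\R^{6m}$ with
\begin{equation}\label{eq:upperOmega}
 \vol\Omega\le R^{O(m)}\delta^{3m}.
\end{equation}

Fix $b\in\cB(\eps,\theta)$ and a witness $U$. Its multiplier $y$ satisfies $\cA(UU^T)=b+4y$, and $\|SU\|_F\le\delta^2$. Take $(h,Z)$ and $\cE$ from Lemma~\ref{lem:fiber}. We claim that the point
\begin{equation}\label{eq:point}
 t'=(y',\,w-g,\,h'),\qquad p=(2w,\ b+4y',\ q)
\end{equation}
belongs to $\Omega$ whenever
\begin{equation}\label{eq:slice}
 \|y'-y\|\le\delta,\qquad \|h'\|\le1,\qquad \|q\|\le\delta,\qquad \|g\|\le1,\qquad w\in JH^{-1}J^*g+\cE .
\end{equation}
Indeed, let $(v,V)$ and $W$ be given by Lemma~\ref{lem:fiber}, and use the witnesses
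\[
 t=(y,v,h),\qquad
 \bU=\begin{bmatrix}U\\ \delta V\\ U\\ \delta Z\end{bmatrix},\qquad
 \bV=\begin{bmatrix}U\\ \delta V\\ UW\\ \delta ZW\end{bmatrix}.
\]
Their norms are $\lesssim1$. We have
\[
 \Sigma(y,v)\begin{bmatrix}U\\ \delta V\end{bmatrix}=\begin{bmatrix}J^*v+SV\\ SU/\delta\end{bmatrix},
\]
and the same identity holds for $(h,Z)$. Since both pairs are variations, $\|\bS(t)\bU\|_F$ and $\|\bS(t)\bV\|_F$ are $\lesssim\delta$. As $W$ is symmetric, for all $(\tilde y,\tilde v,\tilde h)$,
\[
 \ip{\bU}{\bS(\tilde y,\tilde v,\tilde h)\bV}=2\ip{S(\tilde y)U}{V+ZW}+\ip{\tilde v}{\cA(UU^T)}+\ip{\tilde h}{\cA(UWU^T)} .
\]
Differentiating and using $W\in\cW$, we find
\[
 \big(\ip{\bU}{\bS_i\bV}\big)_{i=1}^{3m}=\big(2J(V+ZW),\ b+4y,\ 0\big).
\]
Each block of this vector is within $4\delta$ of the corresponding block of $p$. The first two blocks of $p$ have norm $\lesssim1$, and the third has norm at most $\delta$. The first two blocks of $t'-t$ have norm at most $\delta$, and the third has norm $\lesssim1$. This proves the claim.

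Formula \eqref{eq:point} defines a fixed linear change of variables $(b,y',h',q,g,w)\mapsto(t',p)$, whose determinant has absolute value $2^m$. For each $b\in\cB(\eps,\theta)$, the set \eqref{eq:slice} has volume at least $m^{-2m}\delta^{2m}\vol\cE$. By Fubini's theorem and Lemma~\ref{lem:fiber},
\[
 \vol\Omega\ge\vol\cB(\eps,\theta)\cdot R^{-O(m)}\,\delta^{3m}\big(\theta^2/\sqrt\delta\big)^d .
\]
Comparing with \eqref{eq:upperOmega} completes the proof, since $\sqrt\delta=\eps^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $X\succeq0$ and $p=\cA(X)$, Assumption~\ref{ass:dual} gives
\[
 F_b(X)\ge\Tr(X)/R-\ip{\bar y}p+\mu\|p-b\|^2 .
\]
So $F_b$ is coercive on the semidefinite cone and has a minimizer $\tilde X$. If $\|\nabla L_b(U)\|_F\le1$ and $p=\cA(UU^T)$, then
\[
 \tfrac12\|U\|_F\ge\ip S{UU^T}=\ip{S(\bar y)}{UU^T}+2\mu\|p\|^2-\ip{2\mu b+\bar y}p
 \ge\frac{\|U\|_F^2}R-\frac{\|2\mu b+\bar y\|^2}{8\mu}.
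\]
This computation holds for any number of columns, so it also applies to the stationary factor $\tilde X^{1/2}$.

By Gaussian concentration, $\|b-\bar b\|\le3\sigma\sqrt m$ except with probability at most $e^{-2m}$. When this bound holds, $\|b\|$, $\Tr\tilde X$ and the norms of all $\eps$-SOSPs are at most a deterministic number $R_1$ with $R\le R_1\le R^{O(1)}$.

Apply Theorem~\ref{thm:volume} with $R_1$ in place of $R$ and with $\theta=\eta/(2R_1)$. The density of $b$ is at most $R^m$, so for $c$ large enough,
\[
 \Pr[b\in\cB(\eps,\theta)]\le R^{O(m)}\big((2R_1)^8R^{-c}\big)^{d/4}R^{-cm/4}\le e^{-2m}.
\]
Thus, with probability at least $1-2e^{-2m}\ge1-e^{-m}$, the bounds by $R_1$ hold and every $\eps$-SOSP has $S\succeq-\theta I$. As in \cite{BBJN}, convexity then gives
\[
 L_b(U)-F_b(\tilde X)\le\ip S{UU^T-\tilde X}\le\tfrac12\eps R_1+\theta R_1\le\eta .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

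\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $3k\le b_0\le4k+\frac14$, $\frac12\le b_{jl}\le1$ and $|b_j|\le\frac14$. The constraint matrices other than those of \eqref{eq:c3} sum to the identity, so the feasible set is compact. It contains a diagonal matrix. To satisfy \eqref{eq:c2} and \eqref{eq:c3}, split the mass $b_{j0}$ between $a=m$ and $a=-m$ with difference $b_j$, and place the mass $b_{jl}$ at $a=0$ for $l\ge1$.

\emph{Choosing the digits.}
Fix $j$ and put $s_0=b_j$. Suppose that $|s_l|\le\frac12m^{-l}$. The numbers $a\,b_{jl}/m^{l+1}$ with $|a|\le m$ have spacing at most $m^{-l-1}$, and their convex hull contains $[-\frac12m^{-l},\frac12m^{-l}]$. We can therefore choose a digit $a_{jl}$ such that
\[
 s_{l+1}:=s_l-c_{jl}b_{jl},\qquad c_{jl}:=a_{jl}/m^{l+1},
\]
satisfies $|s_{l+1}|\le\frac12m^{-l-1}$. After $D$ steps,
\begin{equation}\label{eq:digits}
 \Big|b_j-\sum_lc_{jl}b_{jl}\Big|\le\tfrac12m^{-D}.
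\end{equation}

\emph{The point and its gradient.}
Let row $0$ of $U$ be zero, and let row $j$ be $\sqrt{b_0/k}\,e_j^T$ for $1\le j\le k$. Let row $(j,l,a)$ be $\sqrt{b_{jl}}\,e_1^T$ if $a=a_{jl}$, and zero otherwise. Give each padding row its prescribed norm. Then $\|U\|_F^2\le4m$.

The residue $r=\cA(UU^T)-b$ is supported on the constraints \eqref{eq:c3}, and $\|r\|\le\frac12\sqrt k\,m^{-D}$ by \eqref{eq:digits}. The matrix $\cA^*(r)$ is block diagonal. Its block on rows $0,\dots,k$ has norm $\|r\|/2$, and the rest is diagonal with entries at most $\|r\|$ in absolute value. So $\|\cA^*(r)\|\le\|r\|$. Since $CU=0$ and $D\ge m/k-2$,
\[
 \|\nabla L_b(U)\|_F=4\mu\|\cA^*(r)U\|_F\le4\mu\,m^{1-D}\le\eps .
\]

\emph{The Hessian.}
For $V\in\Rnk$, let $q=\cA(UV^T+VU^T)$. The diagonal entry of $UV^T+VU^T$ at $(j,l,a)$ vanishes unless $a=a_{jl}$, in which case it equals $q_{jl}$. Hence
\[
 q_j=\sqrt{b_0/k}\;V_{0j}+\sum_lc_{jl}q_{jl}.
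\]
We have $\sum_lc_{jl}^2\le\sum_lm^{-2l}\le2$ and $b_0/k\ge3$. By Cauchy--Schwarz, $V_{0j}^2\le q_j^2+\sum_lq_{jl}^2$. Summing over $j$ gives $\ip V{CV}+\|q\|^2\ge0$. As $\mu\ge1$,
\[
 \ip V{\nabla^2L_b(U)V}=2\ip V{CV}+2\mu\|q\|^2+4\mu\ip V{\cA^*(r)V}\ge-4\mu\|r\|\,\|V\|_F^2\ge-\eps\|V\|_F^2 .
\]

\emph{The gap.}
Set rows $1,\dots,k$ of $U$ to zero and row $0$ to $\sqrt{b_0}\,e_1^T$. The residue is unchanged, and the cost drops by $b_0\ge3k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The first statement is Theorem~\ref{thm:main} with $d\ge k/4$ and $\eta=1/m$.

For the second, take the SDP of Theorem~\ref{thm:lower} with $\mu=1$ and $\sigma=1/(12\sqrt m)$. Let $\bar y$ be $0$ on the constraints \eqref{eq:c3} and $2$ on all others. Then $C+\cA^*(\bar y)=C+2I\succeq I$, and all quantities that $R$ must bound are $m^{O(1)}$. With probability at least $1-e^{-2m}$, we have $\|b-\bar b\|\le\frac14$, so Theorem~\ref{thm:lower} applies. Finally, $4m^{3-m/k}\le m^{-m/(2k)}$ because $m/k\ge8$.
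\end{proof}

\end{document}
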